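# Lower Bounds for Objective Search and Tightening on Mean Payoff Game Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean payoff game on a complete bipartite graph, with $n/2$ vertices per player and no 0-weight cycles, is solved by any "tight" point of an explicit polyhedron. Svensson and Vorobyov gave two ways to reach such a point: try a list of linear objectives, or optimize one objective and then tighten the optimum. We determine the worst-case cost of both. A list chosen independently of the weights needs $2^{n-O(\log n)}$ objectives, so their list is optimal within a factor $n$. A piecewise linear path from their optimum that keeps tight vertices tight needs $\Theta(2^{n/2})$ segments in the worst case, however it is chosen. If up to $k$ vertices at a time may lose tightness, and the start is the optimum of any prescribed bounded objective with positive coefficients, then more than $2^{n/(4k+4)-6}$ segments are still needed in the worst case, provided $n>20(k+1)$.

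## 1 Introduction

This paper determines how far two linear programming methods for *mean payoff games* (MPGs) [9, 11] can be pushed. Svensson and Vorobyov [15] associate with a bipartite game a polyhedron of vertex potentials, with one nonnegative slack per edge. A game vertex is *tight* when one of its outgoing edges has slack zero. On a complete bipartite graph, a point at which all vertices of one player are tight solves the game.

They show that such a point minimizes one of $O(2^n)$ linear functions, which can be listed without looking at the weights. They also give an algorithm that minimizes the sum of all slacks and then *tightens* the optimum, moving through the polyhedron so that tight vertices stay tight. Their paper closes with the prospect of faster convergence. Two questions decide what this approach can achieve.

1. Can the list of objectives be made substantially shorter?
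2. Can a better rule tighten faster, perhaps by giving up some tight vertices for a while, tolerating errors, or starting from another objective?

We answer both for complete bipartite games with $p=n/2$ vertices per player and no 0-weight cycles.

Every weight-independent list has at least $\binom{2p-1}{p}/p$ members (Theorem 1), while the list of [15] has at most $2\binom{2p-1}{p}$.

From the optimum used in [15], the *shortest* piecewise linear path that preserves tightness can have more than $2^{n/2-5}$ segments (Theorem 2), and $2^{n/2+1}$ always suffice. Even a rule that knows the solution in advance therefore improves the worst case by at most a constant factor. The same lower bound holds for paths along which the Bellman residual grows by a factor of at most $2^n$ (Corollary 2). If $k$ vertices at a time are exempt from tightness, we obtain the exponent $n/(2k+2)-5$. For the optimum of any other bounded objective with positive coefficients, we obtain $n/(4k+4)-6$ (Theorem 3). We do not know whether the dependence on $k$ is optimal.

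Tightening is a form of the potential transformation method of Gurvich, Karzanov and Khachiyan [11]. Upper bounds of order $2^{n/2}$, up to polynomial factors, are known for this and related algorithms from Dorfman, Kaplan and Zwick [8], Kozachinskiy [12] and Ohlmann [14]. Exponential lower bounds are known for individual algorithms [4, 10, 11]. Ours concern all admissible paths at once, and show that the exponent $n/2$ is forced by the invariant itself. The closest precedent is the lower bound for interior point methods by Allamigeon, Benchimol, Gaubert and Joswig [2], which builds on [4]. We borrow from it a min/max doubling recurrence and the idea of counting segments near an oscillating curve. Other geometric obstacles for MPGs are studied in [13].

Recent preprints solve MPGs in strongly polynomial time by different means; see Comin [5] and the work of OpenAI described there. Our results concern the two methods above and are consistent with this.

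## 2 Preliminaries

### 2.1 Games and Their Polyhedra

Throughout, a game $G$ has vertex set $V=V_{\max}\cup V_{\min}$, with $p$ vertices per player and $n=2p$. There is an edge from every vertex to every vertex of the opponent. The weights $w_{xy}$ are integers, and no simple cycle has weight 0. The players Max and Min move a token along edges, respectively maximizing and minimizing the long-run average weight.

For $z\in\mathbb R^V$, the *slack* of an edge $x\to y$ is

$$
s_{xy}(z)=\begin{cases} z_x-z_y-w_{xy}, & x\in V_{\max},\\ z_y-z_x+w_{xy}, & x\in V_{\min}.\end{cases}
$$

The *MPG-polyhedron* $P(G)$ consists of all $z$ with nonnegative slacks. This is the polyhedron of [15, Definition 2] with the slack variables eliminated. It is nonempty, since Max vertices can be given large potentials. Adding a constant to all potentials changes no slack, and uniqueness of a point is always meant up to such a constant.

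**Definition 1 (Residuals and Tightness).** *The* residual *of a vertex $x$ is $\rho_x(z)=\min_y s_{xy}(z)$. At a point of $P(G)$, an edge is* tight *if its slack is zero. A vertex is* tight *if its residual is zero, and* loose *otherwise. A* tight solution *is a point of $P(G)$ at which all vertices of some player are tight.* □

Thus $\rho$ is, up to signs, the Bellman residual:

$$
\rho_u=z_u-\max_v(z_v+w_{uv})\quad(u\in V_{\max}),\qquad
\rho_v=\min_u(z_u+w_{vu})-z_v\quad(v\in V_{\min}). \tag{1}
$$

Summing over a cycle $C$ gives

$$
w(C)=\sum_{\text{Min edges }e\in C}s_e-\sum_{\text{Max edges }e\in C}s_e. \tag{2}
$$

Hence a player whose vertices are all tight wins by following tight edges. Applied to a cycle of length two, (2) gives a test that we use several times.

**Proposition 1.** *Let $u\in V_{\max}$ and $v\in V_{\min}$. If $w_{uv}+w_{vu}<0$, then $u\to v$ is tight at no point of $P(G)$. If $w_{uv}+w_{vu}>0$, the same holds for $v\to u$.* □

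### 2.2 Linear Objectives

Up to an additive constant, every linear function of potentials and slacks has the form

$$
f_a(z)=\sum_{u\in V_{\max}}a_uz_u-\sum_{v\in V_{\min}}a_vz_v .
$$

We call the $a_x$ its *coefficients*. The vector $a$ is *balanced* if it is nonnegative and has equal totals on $V_{\max}$ and $V_{\min}$. The algorithm of [15] starts by minimizing $f_{\mathbf 1}$, which is equivalent to minimizing the sum of all slacks.

A *flow* assigns a nonnegative number to each edge. The *load* of a vertex is the total flow on its incoming and outgoing edges.

**Proposition 2.** *The function $f_a$ has a minimum on $P(G)$ if and only if $a$ is balanced. A point $z\in P(G)$ is a minimizer if and only if some flow with loads $a$ uses only edges tight at $z$. If the support of such a flow connects all vertices, ignoring directions, then $z$ is the unique minimizer.*

*Proof.* Each slack is the potential of the Max end, minus that of the Min end, plus a constant. So the dual feasible solutions are the flows with loads $a$, and on a complete bipartite graph they exist exactly for balanced $a$. The rest is complementary slackness, together with the fact that a connected spanning set of tight edges determines $z$. □

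## 3 The Search Space of Objectives

**Definition 2.** *An objective* solves *$G$ if it has a minimum on $P(G)$ and all its minimizers are tight solutions.* □

By [15, Propositions 11 and 12], a fixed list of at most $2\binom{2p-1}{p}$ objectives contains one that solves any given game. These objectives record the in-degrees of a strategy, much like Balinski's signatures [3]. We construct games of which any single objective solves very few.

### 3.1 Circular Games

Let $p\ge2$. A *circular order* $\omega$ arranges all vertices around a circle so that the Max vertices appear in the cyclic order $u_1,\dots,u_p$ and the Min vertices in the cyclic order $v_1,\dots,v_p$. Reading from $u_1$, one chooses the positions of the Min vertices and the index of the first of them. So there are $p\binom{2p-1}{p}$ circular orders.

Let $\pi(x)$ be the nearest vertex before $x$ that belongs to the opponent. Call a vertex *final* if the next vertex on the circle belongs to the opponent. Every $\pi(x)$ is final, and $\pi$ maps each final vertex to the preceding final vertex. Hence every final vertex can be reached from every vertex by following $\pi$.

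The game $G_\omega$ has the following weights.

| | edge $x\to\pi(x)$ | other edges leaving $x$ |
|---|---|---|
| $x\in V_{\max}$ | $0$ | $-(p+1)^2$ |
| $x\in V_{\min}$ | $1$ | $p+1$ |

A simple cycle is positive if all its Max edges follow $\pi$, and negative otherwise.

**Proposition 3.** *At a tight solution of $G_\omega$, every tight edge has the form $x\to\pi(x)$.*

*Proof.* Let $z$ be a tight solution. Suppose all Min vertices were tight. Their tight edges and the Max edges $u\to\pi(u)$ would contain a simple cycle. This cycle is positive by construction and nonpositive by (2). So all Max vertices are tight.

By Proposition 1, only the Max edges $u\to\pi(u)$ can be tight. Therefore $z_u=z_{\pi(u)}$ for every Max vertex $u$. Feasibility gives $z_v\le z_{\pi(v)}+1$ for every Min vertex $v$.

Now take any $v\in V_{\min}$ and $u\in V_{\max}$, and follow $\pi$ from $v$ to the final vertex $\pi(u)$. This uses at most $p$ Min edges, so $z_v\le z_{\pi(u)}+p=z_u+p$. An edge $v\to u$ of weight $p+1$ thus has slack at least 1. □

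### 3.2 One Objective Solves Few Games

**Theorem 1 (Search Space).** *Let $p\ge2$. Any objective solves $G_\omega$ for at most $p^2$ circular orders $\omega$. Consequently, a list of objectives that is independent of the weights, and contains for each game an objective solving it, has at least*

$$
\frac1p\binom{2p-1}{p}=2^{\,n-O(\log n)}
$$

*members.*

*Proof.* Call a balanced vector *generic* if it is positive and no nonempty proper set of Max vertices has the same total as a set of Min vertices.

Let $a$ be balanced and $b$ generic. For all small $\eta>0$, the vector $a+\eta b$ is generic. Also, in each game $G_\omega$ some minimizer of $f_{a+\eta b}$ minimizes $f_a$. Indeed, there are finitely many games, and after fixing one potential each polyhedron is pointed with finitely many extreme points. It therefore suffices to show that, for generic $a$, the function $f_a$ has a tight minimizer for at most $p^2$ orders. Scale $a$ so that each player's total is 1.

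Suppose $f_a$ has a tight minimizer in $G_\omega$. By Propositions 2 and 3 there are numbers $\varphi_x\ge0$, the flows on the edges $x\to\pi(x)$, such that

$$
a_x=\varphi_x+\sum_{y:\ \pi(y)=x}\varphi_y,\qquad \sum_x\varphi_x=1. \tag{3}
$$

Place the vertices on $\mathbb R/\mathbb Z$ in the order $\omega$, with $u_1$ at 0 and a gap of length $\varphi_x$ after each $x$. The vertices $y$ with $\pi(y)=x$ are exactly those between $x$ and the next vertex of the same player. By (3), that next vertex lies at distance $a_x$ after $x$.

Thus $u_i$ lies at $A_i=\sum_{l<i}a_{u_l}$, and $v_j$ lies at $\theta+B_j$, where $B_j=\sum_{l<j}a_{v_l}$. Only the rotation $\theta$ can depend on $\omega$. (Such a rotation parameter is familiar from optimal transport on the circle [6].)

The positions of $u_i$ and $v_j$ coincide when $\theta=A_i-B_j$. By genericity, these $p^2$ values are distinct modulo 1. They cut the circle into $p^2$ open arcs, and on each arc the order of all vertices is constant. At a cut value exactly one pair coincides, and its two possible orders are those of the two adjacent arcs. So at most $p^2$ orders occur. □

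## 4 Games with an Oscillating Tight Curve

### 4.1 Construction

Fix integers $h\ge4$ and $k,\varepsilon,q\ge0$, and put

$$
p=(k+1)(h+1)+q,\quad n=2p,\quad K=(n+1)(\varepsilon+1),\quad T=2^hK,\quad c_j=2^{h-j}K\ \ (1\le j\le h).
$$

We need some further constants to fix the starting point. Let

$$
\delta_{h-1}=0,\qquad \delta_j=-\delta_{j+1}-c_{j+1}\ \ (2\le j\le h-2),\qquad \delta_1=\delta_2+c_2,\qquad t_0=c_1+\delta_1 .
$$

Backward induction gives $-c_{j+1}\le\delta_j\le-K$ for $2\le j\le h-2$. Hence

$$
0\le\delta_1\le c_2-K,\qquad 0\le t_0\le \tfrac34T-K,\qquad \delta_{j+1}=|\delta_j|-c_{j+1}\ \ (1\le j\le h-2). \tag{4}
$$

The *base game* $B$ has Max vertices $u_0,\dots,u_h$ and Min vertices $v_0,\dots,v_h$. We call $u_0,v_0$ the *roots* and the others *gates*. If $q>0$, there are also a *padding* Max vertex $u_*$ and a padding Min vertex $v_*$. The edges are as follows.

| kind | edge | weight |
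|---|---|---|
| descending ($0\le i<j\le h$) | $u_j\to v_i$ | $0$ |
| | $v_j\to u_i$ | $c_{i+1}+\dots+c_j$ |
| link | $u_1\to v_1$ | $\delta_1$ |
| padding ($1\le j\le h$) | $u_j\to v_*$ | $T$ |
| | $v_j\to u_*$ and $v_*\to u_0$ | $-T$ |
| | $u_*\to v_0$ | $2T$ |
| | $u_*\to v_*$ | $0$ |
| root | $u_0\to v_1$ | $-c_1-n$ |
| | $v_0\to u_1$ | $1$ |
| | $u_0\to v_0$ | $-T-n$ |
| heavy | all other Max edges | $1-2T$ |
| | all other Min edges | $1+2T$ |

Descending edges have weights in $[0,T)$.

The game $G=G(h,k,\varepsilon,q)$ has $k+1$ copies of each root and gate, and $q$ copies of each padding vertex. An edge between copies has the weight of the corresponding edge of $B$. So $G$ is complete bipartite with $n$ vertices, and its absolute weights are at most $2T+1$.

**Proposition 4.** *The game $G$ has no simple cycle of weight 0.*

*Proof.* Descending, link and padding edges form an acyclic graph, and their weights are divisible by $n+1$. All other weights are congruent to 1 modulo $n+1$. A simple cycle contains between 1 and $n$ edges of the latter sort. □

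### 4.2 The Clock

For a potential vector $z$ of $G$, define a vector $\hat z$ on $B$ by taking the minimum over the copies of each Max vertex and the maximum over the copies of each Min vertex. By (1),

$$
\rho_x(\hat z)=\min\{\rho_{x'}(z): x'\text{ is a copy of }x\}. \tag{5}
$$

The *clock* of $z$ is the continuous function $t(z)=\hat z_{v_0}-\hat z_{u_0}$.

**Proposition 5.** *Every tight solution of $G$ has clock $T+n$.*

*Proof.* Let $z$ be a tight solution. By (5), $\hat z$ is feasible for $B$ and all vertices of one player are tight at $\hat z$.

Every cycle of length two through $v_0$ is positive, so $v_0$ is loose by Proposition 1. Hence $u_0$ is tight. Every cycle of length two through $u_0$ and a vertex other than $v_0$ is negative. So the tight edge of $u_0$ is $u_0\to v_0$, whose slack is $T+n-t(z)$. □

### 4.3 Nearly Tight Points

Define the *ideal potentials* at time $t$ by $U_0=0$, $V_0=t$ and, for $1\le j\le h$,

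$$
U_j=\max_{i<j}V_i,\qquad V_j=\min_{i<j}\,(U_i+c_{i+1}+\dots+c_j). \tag{6}
$$

For $j\ge2$ this is the doubling recurrence

$$
U_j=\max(U_{j-1},V_{j-1}),\qquad V_j=\min(U_{j-1},V_{j-1})+c_j. \tag{7}
$$

The differences $D_j(t)=U_j-V_j$ satisfy

$$
D_1=t-c_1,\qquad D_j=|D_{j-1}|-c_j. \tag{8}
$$

On $[0,T]$, the function $D_1$ runs linearly from $-c_1$ to $c_1$. Whenever $D_{j-1}$ runs linearly between $-c_{j-1}$ and $c_{j-1}$, in either direction, $D_j$ runs linearly from $c_j$ down to $-c_j$ at the midpoint and back up to $c_j$. By induction,

$$
D_h(2Kl)=(-1)^lK\qquad(l=0,1,\dots,2^{h-1}). \tag{9}
$$

**Proposition 6.** *Suppose that all residuals at $z$ are at least $-\varepsilon$, that at most $k$ gate copies have residual above $\varepsilon$, and that $t=t(z)$ lies in $[\frac34T,T]$. Then*

$$
|\hat z_{u_h}-\hat z_{v_h}-D_h(t)|<K .
$$

*Proof.* Let $y=\hat z$, shifted so that $y_{u_0}=0$ and $y_{v_0}=t$. By (5), all slacks at $y$ are at least $-\varepsilon$. Since each gate has $k+1$ copies, every gate has residual in $[-\varepsilon,\varepsilon]$.

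The edges into the roots show that all Max potentials are nonnegative and all Min potentials are at most $T+\varepsilon$. They also give

$$
y_{v_1}\le c_1+\varepsilon,\qquad y_{v_*}\le\varepsilon-T,\qquad y_{u_*}\ge t+2T-\varepsilon .
$$

We check that only descending edges matter in (1).

- At a Max gate, the edge to $v_0$ contributes $t$ to the maximum. A link edge contributes at most $t_0+\varepsilon$, a padding edge at most $\varepsilon$, and a heavy edge at most $\varepsilon+1-T$. All three are at most $t$, by (4) and $K>\varepsilon$.
- At a Min gate, the edge to $u_0$ contributes less than $T$ to the minimum. Padding and heavy edges contribute at least $T$.

So $y$ satisfies each equation in (6) with error at most $\varepsilon$. Maxima and minima do not amplify errors. By induction, $y_{u_j}$ and $y_{v_j}$ are within $j\varepsilon$ of $U_j$ and $V_j$. Finally, $2h\varepsilon<K$. □

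## 5 Lower Bounds for Tightening

**Definition 3 (Admissible Paths).** *Let $z\in P(G)$. A* $(k,\varepsilon)$-path *from $z$ is a continuous piecewise linear path in $\mathbb R^V$, from $z$ to a tight solution, such that at each of its points:*

1. *no residual is below $-\varepsilon$;*
2. *at most $k$ of the vertices that were tight at $z$ have residual above $\varepsilon$.* □

The exempt vertices may change along the path. Directions and step lengths are unrestricted. Any algorithm that moves along segments in $P(G)$ and keeps tight vertices tight traces a $(0,0)$-path.

**Proposition 7.** *In $G=G(h,k,\varepsilon,q)$, let $z\in P(G)$ have all gate copies tight and clock at most $\frac34T$. Then every $(k,\varepsilon)$-path from $z$ has more than $2^{h-4}$ segments.*

*Proof.* By Proposition 5, the clock takes every value in $[\frac34T,T]$ along the path. For $3\cdot2^{h-3}\le l\le2^{h-1}$, let $\lambda_l$ be the first moment at which it equals $2Kl$. These moments increase with $l$.

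By (9) and Proposition 6, the function $g(z)=\hat z_{u_h}-\hat z_{v_h}$ is positive at moment $\lambda_l$ for even $l$ and negative for odd $l$. But $g$ is concave, being a minimum of coordinates minus a maximum of coordinates. So it cannot take the signs $+,-,+$ in this order on one segment.

Hence the path has a breakpoint in $(\lambda_{l-1},\lambda_{l+1})$ for each of the $2^{h-4}$ odd values of $l$. These intervals are disjoint. □

It remains to make such a point the optimum of the initial linear program.

### 5.1 Starting from the Minimal Sum of Slacks

**Theorem 2 (Tightening).** *Let $h\ge4$ and $k,\varepsilon\ge0$ be integers, and let $n=2(k+1)(h+1)$. There is a game with $n$ vertices and weights $O(n(\varepsilon+1)2^h)$ in which $f_{\mathbf 1}$ has a unique minimizer $z^0$, and every $(k,\varepsilon)$-path from $z^0$ has more than*

$$
2^{\,n/(2k+2)-5}
$$

*segments. At $z^0$, exactly $k+1$ residuals equal $n$, another $k+1$ equal 1, and the rest are zero.*

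*Proof.* Take $G(h,k,\varepsilon,0)$. Let $z^0$ give all copies of $u_j$ and $v_j$ the ideal potentials $U_j$ and $V_j$ at time $t_0$.

*Feasibility.* By (6), descending edges have nonnegative slack and each gate has a tight one. The link has slack $t_0-c_1-\delta_1=0$. The three root edges have slacks $n$, $1$ and $T+n-t_0$. Since all $U_i\ge0$ and all $V_j\le T$, heavy edges have slack at least $T-1\ge n$. So $z^0$ is feasible and has the stated residuals.

*Optimality.* By (4) and (8), $D_j(t_0)=\delta_j$ for $1\le j\le h-1$. Using (6) and (7), we find the following tight edges of $B$:

- $u_1\to v_0$, $v_1\to u_0$ and the link;
- $u_2\to v_0$ and $v_2\to u_0$, because $\delta_1\ge0$;
- $u_j\to v_{j-1}$ and $v_j\to u_{j-1}$ for $3\le j\le h$, because $\delta_{j-1}\le0$;
- $u_h\to v_{h-2}$ and $v_h\to u_{h-2}$, because $\delta_{h-1}=0$ and $\delta_{h-2}\le0$.

Ignoring directions, these edges form three internally disjoint paths between $u_{h-2}$ and $v_{h-2}$ that together cover all vertices. Two of them are

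$$
u_{h-2},\,v_{h-1},\,u_h,\,v_{h-2}\qquad\text{and}\qquad u_{h-2},\,v_h,\,u_{h-1},\,v_{h-2}.
$$

The third is $u_2,v_0,u_1,v_1,u_0,v_2$, extended at both ends through the indices $3,\dots,h-2$.

Each path joins vertices of different players, so it has odd length. Put flows $\frac13,\frac23,\frac13,\dots,\frac13$ along each. Then every vertex of $B$ has load 1. Give each copy of an edge the flow of that edge divided by $k+1$. Every vertex of $G$ now has load 1, and the support is connected. By Proposition 2, $z^0$ is the unique minimizer of $f_{\mathbf 1}$.

The clock of $z^0$ is $t_0\le\frac34T$. So Proposition 7 applies, and $h-4=n/(2k+2)-5$. □

**Corollary 1.** *For every even $n\ge10$ there is a game, with $O(n)$-bit weights, in which every $(0,0)$-path from the minimizer of $f_{\mathbf 1}$ has more than $2^{n/2-5}$ segments.* □

One might hope to do better by replacing tightness with a numerical measure of progress. The next statement excludes this for norms of the residual, even if the path may leave the polyhedron.

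**Corollary 2.** *For every even $n\ge10$ there is a game, with $O(n)$-bit weights, that has the following property for all $1\le r\le\infty$. A piecewise linear path from the minimizer $z^0$ of $f_{\mathbf 1}$ to a tight solution, along which $\|\rho(z)\|_r\le2^n\|\rho(z^0)\|_r$, has more than $2^{n/2-5}$ segments.*

*Proof.* Apply Theorem 2 with $k=0$ and $\varepsilon=(n+1)2^n$. Since $\|\rho(z^0)\|_r\le n+1$, such a path is a $(0,\varepsilon)$-path. □

### 5.2 Starting from an Arbitrary Objective

**Theorem 3 (Arbitrary Objective).** *Let $k,\varepsilon\ge0$ be integers, let $n=2p>20(k+1)$, and let $a\in\mathbb R^V$ be positive and balanced. There is a game on $V$, with weights of $O(n+\log(\varepsilon+1))$ bits, in which $f_a$ has a unique minimizer, and every $(k,\varepsilon)$-path from it has more than*

$$
2^{\,n/(4k+4)-6}
$$

*segments.*

*Proof.* Let $h$ be the largest integer with $(k+1)(h+1)<p/2$. Then $h\ge4$ and $h\ge n/(4k+4)-2$. Put $q=p-(k+1)(h+1)$ and take $G(h,k,\varepsilon,q)$.

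Scale $a$ so that each player's total is 1. Let the roots and gates be played by the vertices with the smallest coefficients on each side. Their totals, $\alpha$ for Max and $\beta$ for Min, are both below $\frac12$.

Define $z^1$ by giving the copies of each base vertex the following potential.

| $u_0,\dots,u_h$ | $u_*,\ v_*$ | $v_1,\dots,v_h$ | $v_0$ |
|---|---|---|---|
| $T$ | $0$ | $-T$ | $-2T$ |

Substitution shows that all padding edges are tight and all other edges have positive slack. In particular, all gate copies are tight, and the clock is $-3T$. Moreover, a Max vertex $u$ and a Min vertex $v$ are joined by a tight edge whenever at least one of them is a padding copy. Put on this edge the flow

$$
\frac{a_ua_v}{1-\beta},\qquad \frac{a_ua_v}{1-\alpha},\qquad\text{or}\qquad \frac{a_ua_v\,(1-\alpha-\beta)}{(1-\alpha)(1-\beta)},
$$

according as only $v$, only $u$, or both are padding copies.

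The padding copies have total coefficients $1-\alpha$ for Max and $1-\beta$ for Min. So each root or gate copy $x$ has load $a_x$. A Min padding copy $v$ has load

$$
a_v\,\frac{\alpha+(1-\alpha-\beta)}{1-\beta}=a_v,
$$

and symmetrically for Max. The support is connected, so $z^1$ is the unique minimizer by Proposition 2. Proposition 7 completes the proof. □

*Remark 1.* The bounds in Theorems 2 and 3 are superpolynomial whenever $k+1=o(n/\log n)$.

## 6 Upper Bounds

### 6.1 Keeping Both Players Tight

Corollary 1 is sharp up to a constant factor. For completeness we prove this for the algorithm of [15]. The counting argument is that of [8, 12, 14].

**Proposition 8.** *From every $z\in P(G)$ there is a $(0,0)$-path with fewer than $2^{n/2+1}$ segments.*

*Proof.* Suppose both players have loose vertices. Let $X_0$ be the set of loose Max vertices. Define further layers among the vertices not yet used:

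- for odd $i$, let $X_i$ contain the Min vertices with a tight edge into an earlier layer;
- for even $i>0$, let $X_i$ contain the tight Max vertices whose tight edges all enter earlier layers.

Let $X$ be the union of the layers, and define $N$ in the same way with the players exchanged. Tight edges form an acyclic graph by (2), and induction along this graph shows that $X$ and $N$ partition $V$.

One step lowers all potentials in $X$ at equal speed until a new edge becomes tight. Only Max edges from $X$ to $N$ and Min edges from $N$ to $X$ lose slack. Such edges exist, and none is tight before the step. Each tight vertex has a tight edge inside its own part, so it stays tight.

Let $X'_i$ be the layers after the step. The new tight edge shows that $X'\ne X$. Let $i$ be the first index with $X'_i\neq X_i$.

- If $i=0$, then $X'_0\subset X_0$.
- If $i$ is odd, then $X_i\subset X'_i$, because tight edges inside $X$ remain tight.
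- If $i>0$ is even, take $u\in X'_i$. It is not in $X_0$, so it was tight. It was not in $N$, since it would have kept a tight edge into $N$. So its old tight edges lie inside $X$ and remain tight. They therefore enter earlier layers, and $u\in X_i$. Thus $X'_i\subset X_i$.

So $(-|X_0|,|X_1|,-|X_2|,\dots)$ increases lexicographically at every step, and likewise for $N$. After an empty layer all layers are empty, so the nonzero sizes form a composition of $|X|$. The integers $1,\dots,p$ have $2^p-1$ compositions in total. Before every step $|X|\le p$ or $|N|\le p$, so there are at most $2(2^p-1)$ steps. □

### 6.2 Keeping Only the Winner Tight

The exponential cost comes from imposing the invariant on both players. For the winner alone, the tropical segments of [1, 7] give short paths.

**Proposition 9.** *Suppose some $z^*\in P(G)$ has all Max vertices tight. From every $z\in P(G)$, a path in $P(G)$ with at most $n$ segments reaches a tight solution while keeping tight every Max vertex that is tight at $z$. The same holds for Min.*

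*Proof.* Shift $z^*$ so that $z^*\le z$, and follow the coordinatewise maximum $\max(z-\lambda\mathbf 1,z^*)$ as $\lambda$ grows from 0 until the point equals $z^*$. Each coordinate has one breakpoint. The constraints have the form $z_u\ge z_v+\text{const}$, so they are preserved by maxima. By (1), a Max vertex that is tight at two points is tight at their maximum. The case of Min is symmetric. □

## 7 Conclusions

On complete bipartite games, both constructions of [15] are essentially the best of their kind. Their list of objectives is within a factor $n$ of the shortest weight-independent list. From their starting point, their tightening rule is within a constant factor of the best possible rule in the worst case. Tolerating large residuals, or starting from another fixed objective with positive coefficients, leaves the number of steps exponential.

One gap remains. The number of vertices that must be allowed to lose tightness simultaneously, in order to guarantee a path of polynomial length, is $\Omega(n/\log n)$ by Theorem 2 and at most $n/2$ by Proposition 9. We have not determined this threshold, nor the exact worst-case exponent for $k\ge1$.
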